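\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Decoding count-min sketches without keys:\\ a sharp threshold for Bayesian frequency recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian nonparametric versions of the count-min sketch (CMS) estimate the frequency of a token from the $N$ counters to which it is hashed. We study the posterior distribution given all $NJ$ counters, for a fixed number $N\geq3$ of hash functions and a growing width $J$. For a class of streams with large random frequencies, we prove that it has a discontinuous phase transition at the threshold $d_N$ of random $N$-XORSAT. Suppose that about $dJ$ tokens have frequency above the desired accuracy. If $d<d_N$, a point query is recovered to that accuracy with probability tending to one, by a decoder that knows neither the prior nor which other tokens occurred. If $d>d_N$, this is impossible even when both are known. Estimators based on the queried counters fail with limiting probability at least $(1-e^{-d})^N$ for every $d>0$. The class includes the Dirichlet process, Pitman-Yor processes with vanishing discount, and long samples from arbitrary distributions on a finite vocabulary. With four hash functions, $1.024$ counters per distinct token suffice for exact recovery, and at that size the CMS estimate is wrong for $92\%$ of the queries. Under the Dirichlet process, for $N\geq4$, a polynomial-time algorithm reaches the threshold. We also show that exact recovery is impossible under a Pitman-Yor prior with a fixed positive discount.
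\end{abstract}

\section{Introduction}\label{sec1}

A sketch is a short randomized summary from which statistics of a data stream can be estimated after the stream has been discarded. The count-min sketch (CMS) of \citet{CM} is the standard sketch for point queries, that is, for the frequency of a given token. It has $N$ rows of $J$ counters. Each occurrence of a token increments one counter in each row, selected by a hash function, and a query is answered by the smallest of the token's $N$ counters. The identities, or keys, of the tokens are not stored. One therefore cannot tell which tokens have collided with the query, and their contribution is treated as noise.

\citet{Cai} modeled this noise by placing a Dirichlet process (DP) prior on the distribution of the tokens. \citet{Dol21,Dol23} extended this Bayesian nonparametric (BNP) approach to priors with power-law tails, notably the Pitman-Yor process (PYP), and asked for the large sample behaviour of the posterior when there are several hash functions. These works condition on the $N$ queried counters. \citet{Ber24} derived the posterior given all the counters for $N=1$, and showed that the other counters are then irrelevant under the DP. For several hash functions, \citet{Ber25} observed that the rows are dependent, so that the earlier product formulas are not exact, and they proposed tractable approximations. On the frequentist side, \citet{Ting} used the other counters to estimate the distribution of the noise. These works leave open how accurately the whole sketch determines a point query.

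\subsection{Our contributions}

We answer this question for $N\geq3$ and for streams that we call smooth. Roughly, these are streams in which the relevant frequencies are large and their low-order digits are random. Such digits turn out to replace the missing keys, because the same digits enter all $N$ counters of a token. Theorem~\ref{main} shows that the posterior given the whole sketch concentrates up to the satisfiability threshold $d_N$ of random $N$-XORSAT, and not beyond. Revealing every key does not move the threshold. The queried counters alone never give high-probability recovery, and among the estimators that use only them the CMS estimate is asymptotically optimal.

Under a DP prior with mass $\theta$, it follows that the posterior locates the relative frequency of the query within $\exp\{-(d_N+o(1))J/\theta\}$ for long streams, and that this exponent is sharp. The PYP with a discount of order $o(1/\log J)$ has the same transition (Proposition~\ref{smooth}), whereas a fixed positive discount rules out exact recovery (Proposition~\ref{power}). Theorem~\ref{algo} gives a polynomial-time decoder that reaches the threshold under the DP, for $N\geq4$ and $1\leq\theta\leq J^{1/5}$.

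Earlier joint decoders need more information. Least squares \citep{Lee} and counter braids \citep{Lu} require a list of keys. Invertible Bloom lookup tables and their refinements \citep{GM,HPW,KPW} write the keys into the sketch. Closest to us, \citet{MT} use generic coefficients to recover an unknown sparse binary matrix, but they observe many measurement vectors and assume strong expansion. We observe one vector, and the matrix may be arbitrarily close to the point where it loses full rank. Our proofs rest on a stable $\ell_1$ form of the XORSAT threshold and on a rigidity property, both of which hold up to $d_N$.

\subsection{Organization of the paper}

Section~\ref{sec2} states the threshold theorem and proves its positive part. Section~\ref{sec3} applies it to DP and PYP priors and presents the algorithm. Section~\ref{sec4} discusses limitations and open problems. The remaining proofs are in the appendices.

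\section{A threshold for the posterior given the whole sketch}\label{sec2}

Throughout, $N\geq3$ is fixed and $J\to\infty$. Other quantities may depend on $J$ unless they are called constants. We write $[k]=\{1,\ldots,k\}$, and ``w.h.p.'' means with probability tending to one.

\subsection{Smooth streams and the XORSAT threshold}

\subsubsection{Smooth streams}

A \emph{bucket} is an element of $[N]\times[J]$. A \emph{signature} is a set consisting of one bucket from each row, and we identify it with its indicator vector in $\mathbb{R}^{NJ}$. A stream $X_{1:m}$ and a query $X_{m+1}$ are described by the frequencies $F=(F_1,F_2,\ldots)$ of the distinct tokens, in some labelling, and by the label $I$ of the query. The point query is $f_{X_{m+1}}=F_I$, and the sketch is
\[
C=\sum_{i\geq1}F_ia_i ,
\]
where $a_i$ is the signature of token $i$. We assume ideal hashing: the $a_i$'s are i.i.d., uniform and independent of $(F,I)$. In a BNP model this holds whenever the hash functions cut the token space into $J^N$ cells of equal base measure.

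Let $\Delta\geq0$ be an integer, called the \emph{resolution}, and put $D=1+\Delta$. We measure posterior concentration by
\[
\Pi_J=\E\Big[\sup_{t\in\mathbb{R}}\Pr\big[\,|F_I-t|\leq\Delta\ \big|\ C,\,a_I\big]\Big].
\]
This is also the largest probability with which an estimator, possibly randomized, can have error at most $\Delta$. The case $\Delta=0$ is exact recovery. We define $\Pi_J^{\rm loc}$ in the same way, conditioning only on $a_I$ and the $N$ queried counters. We define $\Pi_J^{\rm key}$ by conditioning on $C$, $I$ and all the $a_i$'s. Clearly $\Pi_J^{\rm loc}\leq\Pi_J\leq\Pi_J^{\rm key}$.

We call the stream \emph{smooth with load $d\in(0,\infty)$ at resolution $\Delta$} if there are integers $k\leq k'$ and a number $L$, with $k/J\to d$, $k'/J\to d$ and $\log L/\log J\to\infty$, such that:
\begin{itemize}
\item[S1)] w.h.p., $I\leq k$ and $\sum_{i>k'}F_i\leq\Delta/J$;
\item[S2)] the total variation distance between the laws of $(F+x(I),I)$ and $(F,I)$ tends to zero, uniformly over all families of integer vectors $x(i)$ that are supported on $[k]$, sum to zero and satisfy $\|x(i)\|_\infty\leq DL$.
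\end{itemize}
Thus about $dJ$ tokens matter at resolution $\Delta$, and their frequencies are uncertain on a much larger scale than $\Delta$.

\subsubsection{The XORSAT threshold}

Let $\rho=\rho(d)$ be the largest solution in $[0,1]$ of $\rho=1-\exp(-d\rho^{N-1})$, and set
\[
g(d)=Nd\rho^{N-1}-(N-1)d\rho^N-N\rho,\qquad d_N=\inf\{d>0:g(d)>0\}.
\]
We use the following theorem \citep[Theorem 1.1 and Corollary 1.2]{Ayre}. Consider a matrix over $\mathbb{F}_2$ with $NJ$ rows and a Poisson$(dJ)$ number of independent columns, each having $N$ ones in uniformly random positions. Then its nullity, that is, the number of columns minus the rank, satisfies
\begin{equation}\label{xor}
\frac{\text{nullity}}{J}\ \longrightarrow\ \nu(d):=\begin{cases}0&\text{if }d<d_N,\\ g(d)&\text{if }d>d_N,\end{cases}
\end{equation}
in probability. In particular $d_N\leq N$. The threshold is due to \citet{DM}, \citet{Die} and \citet{PS}; for the rank above it see also \citet{CFP}.

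\subsection{The threshold theorem}

\begin{theorem}\label{main}
Let $N\geq3$, and let the stream be smooth with load $d$ at resolution $\Delta$.
\begin{itemize}
\item[i)] If $d<d_N$, then $\Pi_J\to1$. This is attained by an estimator that depends on the model only through $d$ and $\Delta$.
\item[ii)] If $d>d_N$, then $\limsup\Pi_J\leq\limsup\Pi_J^{\rm key}\leq1-\rho(d)^N$.
\item[iii)] For every $d>0$, $\Pi_J^{\rm loc}\to1-(1-e^{-d})^N$. This limit is attained by the CMS estimate.
\end{itemize}
\end{theorem}

Table~\ref{tab} shows the size of the jump at $d_N$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$N$&$d_N$&$N/d_N$&$1-\rho(d_N)^N$&$1-(1-e^{-d_N})^N$\\
\midrule
3&2.754&1.089&0.311&0.179\\
4&3.907&1.024&0.106&0.078\\
5&4.962&1.008&0.040&0.035\\
\bottomrule
\end{tabular}
\caption{\small The threshold, the corresponding number of counters per token, the bound on the success probability just above the threshold, and the success probability of the CMS estimate at the threshold.}
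\label{tab}
\end{table}

Part i) follows from two properties of random signatures. For a set $W$ of signatures, let $\Gamma(W)$ be the set of buckets that they contain. In both propositions $d<d_N$ is a constant, and $A$ is a matrix whose columns are $n\leq dJ$ i.i.d.\ uniform signatures.

\begin{proposition}[stability]\label{stab}
There are constants $\delta>0$ and $M\geq1$ such that the following holds w.h.p. For every set $U$ of at most $\delta J$ buckets there is a set $T$ of at most $12|U|$ columns with
\[
\|x_{T^c}\|_1\leq M\|(Ax)_{U^c}\|_1\qquad\text{for all }x\in\mathbb{R}^n.
\]
In particular, $\|x\|_1\leq M\|Ax\|_1$ for all $x$.
\end{proposition}

\begin{proposition}[rigidity]\label{rigid}
For all constants $\beta,\zeta>0$ there is a constant $\varepsilon>0$ such that, for large $J$, the following holds with probability at least $1-\zeta$. Every set $W$ of signatures that contains no column of $A$ and has $|\Gamma(W)|\geq\beta J$ satisfies $\rank[A,W]\geq n+\varepsilon J$.
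\end{proposition}

See Appendices~\ref{appstab} and \ref{apprigid} for their proofs, and Appendix~\ref{appconv} for parts ii) and iii) of the theorem. Rigidity implies that a short but substantially wrong explanation of the sketch imposes order $J$ linear constraints on the frequencies. Smoothness makes this too unlikely, even after a union bound over all explanations.

\begin{proof}[Proof of Theorem~\ref{main} i)]
We first define the estimator, then show that it misplaces few buckets, and finally show that these do not affect the query.

\emph{The estimator.} Fix $\gamma>0$ with $d+\gamma<d_N$, and put $q=\lceil\gamma J\rceil$ and $\tau=N\Delta/J$. Let $Q$ be the list formed by $a_I$ and $q-1$ dummy signatures, drawn independently and uniformly. Let $S$ be a smallest set of signatures such that $C$ is within $\ell_1$ distance $\tau$ of
\[
Z=\spn(Q\cup S),
\]
with ties broken lexicographically. Choose a linear combination of $Q\cup S$ within distance $\tau$ of $C$, and output the coefficient of $a_I$.

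Let $G=[k']\setminus\{I\}$, and let $A$ have as columns the $a_i$, $i\in G$, and the members of $Q$. Given $(F,I)$ these columns are i.i.d., so both propositions apply, with $d$ replaced by a constant in $(d+\gamma,d_N)$. We work on the event $\sum_{i>k'}F_i\leq\Delta/J$. On this event $\{a_i:i\in G\}$ is an admissible choice for $S$, and so $|S|\leq|G|$. Let $W$ consist of the members of $S$ that are not columns of $A$, and let $U=\Gamma(W)$.

\emph{The set $U$ is small.} We show that $|U|/J\to0$ in probability. Fix $\beta,\zeta>0$, and suppose that $|U|\geq\beta J$ and that the event of Proposition~\ref{rigid} holds. The column space of $[A,W]$ equals $Z+\spn(a_i:i\in G)$ and has dimension at least $|G|+q+\varepsilon J$. Since $\dim Z\leq|G|+q$,
\begin{equation}\label{bad1}
a_1,\ldots,a_{k'}\text{ have rank at least }\varepsilon J\text{ modulo }Z.
\end{equation}
Put $u_i=\lfloor F_i/D\rfloor$. The integer vector $\sum_{i\leq k'}u_ia_i$ is within $\ell_1$ distance $Nk'+2\tau/D$ of a linear combination of $Q\cup S$. Replacing the coefficients of that combination by their integer parts gives
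\begin{equation}\label{bad2}
\sum_{i\leq k'}u_ia_i\in Z+y,\qquad y\in\mathbb{Z}^{NJ},\quad\|y\|_1\leq2N^2J.
\end{equation}
Let $\mathcal{B}$ be the event that \eqref{bad1} and \eqref{bad2} hold for some $y$ and some space $Z$ spanned by at most $NJ$ signatures. It depends only on $F$ and the $a_i$'s, and it involves $\exp\{O(J\log J)\}$ pairs $(Z,y)$.

Let $x_1,\ldots,x_{k-1}$ be independent and uniform on $[L']$, where $L'=\lfloor L/k\rfloor$. Put $x_k=-\sum_{i<k}x_i$, and $x_i=0$ for $i>k$. By S2), replacing $F$ by $F+Dx$ changes the probability of $\mathcal{B}$ by $o(1)$. This replacement turns $u$ into $u+x$. Given $F$, the $a_i$'s and $(Z,y)$, condition \eqref{bad2} then prescribes the value of $\sum_{i<k}x_i(a_i-a_k)$ modulo $Z$. Under \eqref{bad1}, the vectors $a_i-a_k$ have rank at least $\varepsilon J-(k'-k)-1\geq\varepsilon J/2$ modulo $Z$. So at least $\varepsilon J/2$ of the $x_i$'s are determined by the others, and
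\[
\Pr[\mathcal{B}]\leq o(1)+\exp\{O(J\log J)\}\,(L')^{-\varepsilon J/2}\longrightarrow0.
\]
Hence $\limsup\Pr[|U|\geq\beta J]\leq\zeta$, where $\zeta$ is arbitrary.

\emph{The query is decoded.} Call column $j$ of $A$ protected if $|x_j|\leq M\|(Ax)_{U^c}\|_1$ for all real vectors $x$. By Proposition~\ref{stab} and the previous step, the expected number of unprotected columns is $o(J)$. Condition on $(F,I)$ and on $(a_i)_{i\neq I}$. The members of $Q$ are then i.i.d. Permuting them changes neither $\spn Q$ nor the class of $C$ modulo $\spn Q$, so it changes neither $S$ nor $U$. All members of $Q$ are therefore equally likely to be unprotected, and for $a_I$ this probability is $o(J)/q\to0$.

Finally, let $x$ be the difference between the true and the fitted coefficients of the columns of $A$, the true coefficient of a dummy being zero. The members of $W$ vanish outside $U$, so $\|(Ax)_{U^c}\|_1\leq2\tau$. If $a_I$ is protected, the error is at most $2MN\Delta/J$, which is at most $\Delta$ for large $J$.
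\end{proof}

\begin{remark}
This proof does not use the condition $I\leq k$, and it uses S2) only for the law of $F$. Part i) therefore holds for any query chosen independently of the hash functions, including a rare token or one that is absent from the stream.
\end{remark}

\section{Frequency recovery under DP and PYP priors}\label{sec3}

\subsection{Posterior concentration}

Let $X_{1:m}$ and $X_{m+1}$ be sampled from a distribution $P$ that has a PYP prior with discount $\alpha\in[0,1)$, mass $\theta$ and a non-atomic base measure. The DP is the case $\alpha=0$; see \citet[Chapter 3]{Pit}. Put
\[
\kappa=\frac{\theta}{\alpha}\Big\{\Big(\frac{m}{1+\Delta}\Big)^{\alpha}-1\Big\}\quad(\alpha>0),\qquad\qquad\kappa=\theta\log\frac{m}{1+\Delta}\quad(\alpha=0).
\]
In the regime below, $\kappa$ is to first order the number of tokens with frequency above $\Delta$.

\begin{proposition}\label{smooth}
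The stream is smooth with load $d\in(0,\infty)$ at resolution $\Delta$ in each of the following cases.
\begin{itemize}
\item[i)] $P$ has a PYP prior with $\theta\geq1$ and $(\theta+\alpha J)\log J=o(J)$, and $\kappa/J\to d$.
\item[ii)] $\Delta=0$ and $P$ is any non-random distribution with probabilities $p_1,\ldots,p_k$, where $k/J\to d$ and $\log(m\min_ip_i)/\log J\to\infty$.
\end{itemize}
\end{proposition}

See Appendix~\ref{appsmooth} for the proof. Case ii) involves no prior, since sampling noise supplies the required randomness. It covers long streams from a Zipf law with any exponent on a finite vocabulary.

Take $\Delta=0$ in either case. By Theorem~\ref{main}, a stream with $K$ distinct tokens is decoded exactly w.h.p.\ from $(N/d_N+\varepsilon)K$ counters, for any $\varepsilon>0$, and the constant $N/d_N$ cannot be lowered. By part iii), the queried counters behave like a Bloom filter \citep{Bloom}. To reach a failure probability $\eta$, they require at least $K\log(1/\eta)/(\log2)^2$ counters asymptotically, or about $9.6K$ for $\eta=0.01$.

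Next take a DP prior with $1\leq\theta=o(J/\log J)$, any $m\geq e^{dJ/\theta}$, and $\Delta=\lfloor me^{-dJ/\theta}\rfloor$. The posterior of $f_{X_{m+1}}/m$ concentrates on an interval of radius $e^{-dJ/\theta}$ if $d<d_N$, and it does not if $d>d_N$. \citet{Dol23} conjectured that, for large $m$, their posterior distributions depend only on the smallest queried counter. Part iii) supports this in one sense: on the exponential scale, no function of the queried counters improves on their minimum. Parts i) and iii) together show that the posterior given the whole sketch admits no such reduction.

A condition on the discount is needed, because singletons cannot be matched across rows.

\begin{proposition}\label{power}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$ be constants, let $\Delta=0$, and suppose that $\liminf m^\alpha/J>0$. Then $\limsup\Pi_J<1$.
\end{proposition}

See Appendix~\ref{apppower} for the proof. The number of distinct tokens is of order $m^\alpha$, so here no constant number of counters per token gives exact recovery w.h.p. With known keys, Proposition~\ref{stab} would give exact recovery below the threshold. In this case the keys do matter.

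\subsection{Computational aspects}

The estimator of Section~\ref{sec2} searches over sets of signatures. Under the DP, the tokens can instead be identified one at a time, in decreasing order of frequency. Algorithm~\ref{alg} refits all the identified tokens by linear programming at each step, so that errors do not accumulate. It then reads the next signature from the residual. It does not use $\theta$.

\begin{algorithm}[ht]
\caption{Decoding a sketch $C$ at resolution $\Delta$}\label{alg}
\begin{algorithmic}
\State $A\gets$ the matrix with no columns;
\For{at most $NJ$ rounds}
\State $b\gets$ a real vector maximizing $\sum_ib_i$ subject to $Ab\leq C$;
\State $R\gets C-Ab$;\quad $\hat f\gets\min_{n\in[N]}\max_{j\in[J]}R_{n,j}$;
\If{$\hat f\leq(1+\Delta)J^8$}
\State \Return $A$ and $b$, with $b$ rounded to the nearest integers;
\EndIf
\State in each row, select a bucket $v$ minimizing $\min_{u\in[N]\times[J]}|R_v-\hat f-R_u|$;
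\State append the selected signature to $A$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{algo}
Let $N\geq4$, let $P$ have a DP prior with $1\leq\theta\leq J^{1/5}$, and suppose that $\kappa/J\to d\in(0,d_N)$. Algorithm~\ref{alg} runs in time polynomial in $J$ and $\log m$. W.h.p., it returns the distinct signatures of a set of tokens that includes all those with frequency above $2(1+\Delta)J^8$, together with estimates of their frequencies whose absolute errors sum to at most $\Delta$.
\end{theorem}

See Appendix~\ref{appalgo} for the proof. A further draw from $P$ has frequency at most $2(1+\Delta)J^8$ with probability $O(\theta J^8(1+\Delta)/m)$, which is smaller than any power of $1/J$. One run therefore answers polynomially many sampled queries simultaneously. For $\Delta=0$, it answers exactly the range queries over such draws that were considered by \citet{Dol23}.

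\section{Discussion}\label{sec4}

For smooth streams, an unmodified CMS can be decoded up to the load at which its linear system loses full rank, although the matrix of that system is unknown. With one hash function and a DP prior, the queried counter is sufficient \citep{Ber24}. With three or more, conditioning on the queried counters alone can lose a factor exponential in $J/\theta$ in accuracy.

The results are asymptotic, and smoothness requires frequencies that are superpolynomial in $J$. Our memory comparisons therefore concern the number of counters, each of which has many more than $\log J$ bits. We do not claim an improvement for text-like streams dominated by singletons, where Proposition~\ref{power} shows an obstruction.

Several problems remain open. We do not treat $N=2$, nor the intermediate regime in which $\theta+\alpha J$ is of order $J/\log J$. Above $d_N$ we bound $\Pi_J$ but do not identify its limit. Finally, we do not know whether the threshold can be reached in polynomial time for all smooth streams, in particular in case ii) of Proposition~\ref{smooth}.

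\appendix

\section{Proof of Proposition \ref{stab}}\label{appstab}

We first transfer \eqref{xor} to signatures, using the pinning idea of \citet{Mon} and \citet{Coja}. We then treat spread and sparse vectors separately, as is usual for smallest singular values \citep{RV}.

\begin{lemma}\label{rank}
For a constant $d\neq d_N$, the real matrix formed by $\lfloor dJ\rfloor$ i.i.d.\ uniform signatures has expected nullity at most $\nu(d)J+o(J)$.
\end{lemma}

\begin{proof}
The real rank is at least the rank over $\mathbb{F}_2$, so we work over $\mathbb{F}_2$. Call a column free if it is the sum of $N$ i.i.d.\ uniform unit vectors of $\mathbb{F}_2^{NJ}$. The limit \eqref{xor} holds for $\lfloor dJ\rfloor$ free columns, because the two models can be coupled to differ in $O(\sqrt J)$ columns on average.

Given a subspace $V$, let $V_t$ be spanned by $V$ and $t$ i.i.d.\ uniform unit vectors, called pins. Let $\pi_t$ be the probability that a further uniform unit vector lies in $V_t$. If a free column lies in $V_t$ and its first summand does not, then that summand enters the space when the other $N-1$ are added. This has probability at most $\pi_{t+N-1}-\pi_t$. Take $t$ uniform on $\{0,\ldots,R-1\}$, with $R=\lceil\sqrt J\rceil$. By telescoping, the probability that a free column lies in $V_t$ while some summand does not is at most $N^2/R$. A uniform signature is a free column conditioned on an event of probability $N^{-N}$, so for a signature this probability is at most $N^{N+2}/R$.

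Let $\varphi_n$ be the fraction of the unit vectors of row $n$ that lie in $V_t$. By the inequality of arithmetic and geometric means,
\[
\Pr[\text{signature}\in V_t]-\frac{N^{N+2}}{R}\leq\E\prod_{n}\varphi_n\leq\E\Big(\frac1N\sum_n\varphi_n\Big)^N\leq\Pr[\text{free column}\in V_t].
\]
Append the pins to the matrix, and replace the free columns by signatures one at a time, taking for $V$ the span of the other columns. Each replacement lowers the expected rank by at most $N^{N+2}/R$. Removing the pins lowers it by at most $R$. The total loss is $O(\sqrt J)$.
\end{proof}

The proposition passes to submatrices, so we assume that $A$ has $\lfloor dJ\rfloor$ columns.

\begin{lemma}\label{spread}
For every constant $\varepsilon\in(0,1)$ there are constants $\delta,c>0$ such that, w.h.p., $\|(Ax)_{U^c}\|_1\geq cJ$ whenever $|U|\leq\delta J$, $\|x\|_1=J$ and at least $\varepsilon J$ coordinates of $x$ have modulus at least $\varepsilon$.
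\end{lemma}

\begin{proof}
Fix $d_1\in(d,d_N)$. Let $B$ consist of $\lfloor d_1J\rfloor$ i.i.d.\ signatures, and obtain $A$ by retaining a uniformly random set of $\lfloor dJ\rfloor$ columns. Vectors are extended by zero on the discarded columns. Put $\zeta=\varepsilon(1-d/d_1)/8$ and $r=\varepsilon\sqrt\zeta/2$. The constant $\delta\leq\varepsilon/4$ is chosen below.

The nonzero eigenvalues of the integer matrix $B^\top B$ have product at least one and sum at most $N^2J$. Since $\log\lambda\leq\lambda$, at most $N^2J/(2\log(1/\sigma))$ of them are at most $\sigma^2$, for $\sigma\in(0,1)$. By Lemma~\ref{rank}, we can choose a constant $\sigma=\sigma(\delta)$ so that, w.h.p., $B^\top B$ has at most $\delta J$ eigenvalues in $[0,\sigma^2]$. Condition on such a $B$.

For a set $U'$ of at most $(N+2)\delta J$ buckets, let $B'$ be $B$ with those rows deleted. Let $E_{U'}$ be spanned by the eigenvectors of $B'^\top B'$ with eigenvalue at most $\sigma^2$. By interlacing, $\dim E_{U'}\leq(N+3)\delta J$. The Euclidean ball of radius $\sqrt{J/\delta}$ in $E_{U'}$ has an $(r\sqrt J/2)$-net of size at most $(1+4/(r\sqrt\delta))^{(N+3)\delta J}$. The union $\mathcal{N}$ of these nets over all $U'$ has size $\exp\{O(\delta\log(1/\delta))J\}$. Choose $\delta$ so that this is at most $e^{\zeta J/8}$.

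For $z\in\mathcal{N}$ let $H(z)=\{i:|z_i|\geq\varepsilon/2\}$. If $|H(z)|\geq\varepsilon J/2$, the number of discarded columns in $H(z)$ is hypergeometric with mean at least $2\zeta J$. By the Chernoff bound, it is at most $\zeta J$ with probability at most $e^{-\zeta J/4}$. Hence, w.h.p.,
\begin{equation}\label{net}
\text{every }H(z)\text{ of size at least }\varepsilon J/2\text{ contains more than }\zeta J\text{ discarded columns.}
\end{equation}

Put $c=r\sigma\sqrt\delta/2$, and suppose that $x$ and $U$ violate the lemma. Obtain $y$ from $x$ by setting to zero the coordinates of modulus above $1/\delta$, of which there are at most $\delta J$. Then $\|y\|_2^2\leq J/\delta$. Let $U'$ consist of $U$, the buckets of those columns, and the buckets outside $U$ where $|Ax|>c/\delta$. Then $|U'|\leq(N+2)\delta J$ and $\|B'y\|_2^2\leq c^2J/\delta$. So $y$ is within distance $c\sqrt{J/\delta}/\sigma=r\sqrt J/2$ of $E_{U'}$, and hence within $r\sqrt J$ of some $z\in\mathcal{N}$.

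It follows that $|y_i-z_i|\geq\varepsilon/2$ for at most $4r^2J/\varepsilon^2=\zeta J$ indices. Therefore $|H(z)|\geq(\varepsilon-\delta-\zeta)J\geq\varepsilon J/2$. As $y$ vanishes on the discarded columns, $H(z)$ contains at most $\zeta J$ of them. This contradicts \eqref{net}.
\end{proof}

We now prove the proposition. Reveal the $Nt$ buckets of $t$ given columns one at a time. Each repeats an earlier one with conditional probability at most $t/J$. So the expected number of sets $T$ of $t$ columns with $|\Gamma(T)|<(N-5/4)t$ is at most $\{ed\,2^N(t/J)^{1/4}\}^t$. Summing over $t$, there is a constant $\eta>0$ such that, w.h.p.,
\begin{equation}\label{expand}
|\Gamma(T)|\geq(N-5/4)|T|\qquad\text{whenever }|T|\leq\eta J.
\end{equation}

Given $U$ with $|U|\leq\eta J/24$, let $T$ be a largest set of at most $\eta J$ columns with $|\Gamma(T)\setminus U|\leq(N-4/3)|T|$. By \eqref{expand}, $|T|\leq12|U|\leq\eta J/2$. Put $\bar U=U\cup\Gamma(T)$. By maximality, every set $T'$ of at most $\eta J/2$ columns outside $T$ has $|\Gamma(T')\setminus\bar U|\geq(N-4/3)|T'|$. Let $y$ be supported on such a set. Applying this bound to the level sets of $|y|$ gives the expander inequality of \citet{BGIKS}:
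\begin{equation}\label{rip}
\|(Ay)_{\bar U^c}\|_1\geq\sum_{v\notin\bar U}\Big(2\max_{i:\,v\in a_i}|y_i|-\sum_{i:\,v\in a_i}|y_i|\Big)\geq\Big(N-\frac83\Big)\|y\|_1\geq\frac{\|y\|_1}{3}.
\end{equation}

Let $x'$ be $x$ with the coordinates in $T$ set to zero, scaled so that $\|x'\|_1=J$. Let $y$ retain the $\lfloor\eta J/2\rfloor$ coordinates of $x'$ of largest modulus. If $\|x'-y\|_1\leq J/(12N)$, then \eqref{rip} gives $\|(Ax')_{\bar U^c}\|_1\geq J/6$. Otherwise each retained coordinate has modulus at least $1/(12N^2)$. Since $|\bar U|\leq(1+12N)|U|$, Lemma~\ref{spread} with $\varepsilon=\min\{\eta/3,1/(12N^2)\}$ then gives $\|(Ax')_{\bar U^c}\|_1\geq cJ$, provided that $|U|/J$ is below a small constant. Outside $\bar U$ we have $Ax'=Ax$, so the proposition holds with $M=\max\{6,1/c\}$.\qed

\section{Proof of Proposition \ref{rigid}}\label{apprigid}

View the columns of $A$ as the edges of a hypergraph on the buckets, and let $B_r(v)$ be the set of buckets within distance $r$ of $v$. Put $r=12N+1$. Call $v$ good if the edges meeting $B_r(v)$ form a hypertree and $|B_{2r}(v)|\leq R$, where $R$ is a constant. Counting paths and short cycles shows that $\E|B_{2r}(v)|=O(1)$, and that the first condition fails with probability $O(1/J)$. By Markov's inequality, we can choose $R$ so that, with probability at least $1-\zeta/2$, at most $\beta J/2$ buckets are not good. Assume this event and that of Proposition~\ref{stab}.

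Given $W$, there are at least $\beta J/2$ good buckets $v\in\Gamma(W)$. For each of them choose $w(v)\in W$ containing $v$. Draw an arc from $v'$ to $v\neq v'$ if $B_r(v)$ meets $w(v')\cup B_r(v')$. A bucket lies in $B_r(v)$ for at most $R$ good $v$, since all such $v$ are within distance $2r$ of one another. Out-degrees are therefore at most $(N+1)R$. By Tur\'an's theorem there is a set $V$ of $\lceil\varepsilon J\rceil$ of these buckets with no arcs between them. Here $\varepsilon>0$ is a constant, taken small enough that $N|V|\leq\delta J$.

We claim that the columns of $A$ and the $w(v)$, $v\in V$, are linearly independent. Since $A$ is injective, a nontrivial relation would have the form
\[
Ax=\sum_{v\in Y}y_vw(v),\qquad\emptyset\neq Y\subseteq V,\quad y_v\neq0.
\]
Let $X$ be the support of $x$. Proposition~\ref{stab}, applied to the buckets on the right-hand side, gives $|X|\leq12N|Y|$.

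Fix $v\in Y$. On $B_r(v)$ we have $Ax=y_vw(v)$, so $v$ belongs to an edge of $X$. Suppose that the connected component of $X$ containing $v$ lies inside $B_r(v)$. It is then a hypertree, with $t\geq1$ edges, $(N-1)t+1$ buckets and $Nt$ incidences. Hence at least $(N-2)t+2$ of its buckets have degree one. At these buckets $Ax\neq0$, so they all belong to $w(v)$. As $N\geq3$, this forces $t=1$, and then $w(v)$ is a column of $A$, which is excluded.

The component therefore leaves $B_r(v)$, so $X$ has at least $r$ edges inside $B_r(v)$. These balls are disjoint, and so $|X|\geq r|Y|>12N|Y|$, a contradiction.\qed

\section{Proof of Theorem \ref{main} ii) and iii)}\label{appconv}

Put $H=\lfloor\sqrt L\rfloor$. Both upper bounds use the following observation. Let $\mathcal{E}$ be an event determined by $I$ and the signatures. Suppose that on $\mathcal{E}$ they determine an integer vector $x$, supported on $[k]$ and summing to zero, with $x_I\neq0$ and $\|x\|_\infty\leq H$. Suppose also that adding multiples of $x$ to $F$ leaves the observed data unchanged. Then
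\begin{equation}\label{shift}
\Pr[\mathcal{E},\ |\hat f-F_I|\leq\Delta]\to0\quad\text{uniformly over estimators }\hat f.
\end{equation}
Indeed, fix $R$ and consider the vectors $F+j(2\Delta+1)x$, for $0\leq j<R$. They produce the same estimate, which is within $\Delta$ of at most one of their $I$th coordinates. By S2), applied conditionally on the signatures, their probabilities of success on $\mathcal{E}$ differ by $o(1)$. Each is thus at most $1/R+o(1)$.

\emph{Part iii).} Let $\mathcal{E}$ be the event that $I\leq k$ and that there are $i_0,\ldots,i_N\in[k]\setminus\{I\}$ such that $a_{i_0}$ is disjoint from $a_I$ and, for $n\in[N]$, $a_{i_n}$ meets $a_I$ in row $n$ only. The numbers of candidates for $i_1,\ldots,i_N$ converge to independent Poisson$(d)$ variables, so $\Pr[\mathcal{E}]\to(1-e^{-d})^N$. Take $x_I=1$, $x_{i_1}=\cdots=x_{i_N}=-1$, $x_{i_0}=N-1$, and all other coordinates zero. This preserves the queried counters, so \eqref{shift} gives the upper bound. Conversely, on the event in S1), the CMS estimate has error at most $\Delta/J$ if some queried bucket contains no other token of $[k']$. This has limiting probability $1-(1-e^{-d})^N$.

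\emph{Part ii).} Call an integer relation $\sum_jx_ja_j=0$ short if $\|x\|_\infty\leq H$. Its coefficients sum to zero, and adding it to $F$ preserves $C$. Let $p(i)$ be the probability that $a_i$ occurs in a short relation among $a_1,\ldots,a_i$; in that case call $i$ redundant. By exchangeability, $p(i)$ is nondecreasing. By exchangeability and \eqref{shift}, it suffices to prove that $\liminf p(k)\geq\rho(d)^N$.

The non-redundant columns satisfy no nontrivial short relation. If $T\subseteq[k]$ contains $t$ of them, their combinations with coefficients in $\{0,\ldots,H\}$ are distinct. Hence $(H+1)^t\leq(kH+1)^{|\Gamma(T)|}$, and $t\leq|\Gamma(T)|+o(J)$. For any random $T\subseteq[k]$, therefore,
\[
\sum_{i\leq k}p(i)\geq\E\big[|T|-|\Gamma(T)|\big]-o(J).
\]

We choose $T$ by the usual peeling process \citep{Mol}. Let $T_0=[k]$, and let $T_{s+1}$ consist of the columns of $T_s$ all of whose buckets have degree at least two in $T_s$. Neighbourhoods of fixed radius converge to a branching hypertree in which each bucket has a Poisson$(d)$ number of further edges. Put $\rho_0=1$ and $\rho_{s+1}=1-\exp(-d\rho_s^{N-1})$. In the hypertree, $\rho_{s+1}$ is the probability that a bucket retains a descendant edge after $s$ rounds of peeling below it. Thus
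\[
\frac{\E|T_{s+1}|}{J}\to d\rho_{s+1}^N,\qquad\limsup\frac{\E|\Gamma(T_{s+1})|}{J}\leq N\Pr[\text{Poisson}(d\rho_s^{N-1})\geq2].
\]
As $s\to\infty$ we have $\rho_s\downarrow\rho(d)$, and the difference of the two right-hand sides tends to $g(d)$. So $\sum_{i\leq k}p(i)\geq g(d)J-o(J)$.

The number of redundant columns is at most the nullity. For $d_0\in(d_N,d)$, Lemma~\ref{rank} therefore gives $\sum_{i\leq d_0J}p(i)\leq g(d_0)J+o(J)$. By monotonicity, $\liminf p(k)\geq(g(d)-g(d_0))/(d-d_0)$. In terms of $\xi=d\rho^{N-1}$, we have $\rho=1-e^{-\xi}$, $d=\xi\rho^{1-N}$ and $g=\xi\rho-N(\rho-\xi e^{-\xi})$. Hence
\[
\frac{\partial g}{\partial\xi}=\rho-(N-1)\xi e^{-\xi}=\rho^N\,\frac{\partial d}{\partial\xi}.
\]
Letting $d_0\uparrow d$ gives $\liminf p(k)\geq\rho(d)^N$.\qed

\section{Proof of Proposition \ref{smooth}}\label{appsmooth}

For S2) it is enough to find a set of values of $(F,I)$, of probability $1-o(1)$, on which every allowed shift multiplies the probability mass function by $1+o(1)$, uniformly.

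\emph{Case i).} Label the tokens in order of appearance. We use the following construction \citep[Chapter 3]{Pit}. Put $z_i=\theta+i\alpha$, let the $B_i$'s be independent Beta$(1-\alpha,z_i)$ variables, and set $R_i=\prod_{j\leq i}(1-B_j)$ and $P_i=B_iR_{i-1}$. Given these, draw $Y_1,Y_2,\ldots$ independently with law $(P_i)_{i\geq1}$. Observation $t$ is token $Y_t$ if that token has already appeared, and it is a new token otherwise. Consequently
\begin{equation}\label{couple}
F_i\geq\#\{t\leq m:Y_t=i\}-i,\qquad\sum_{j>i}F_j\leq\#\{t\leq m:Y_t>i\},\qquad I\leq Y_{m+1}.
\end{equation}

Let $\Lambda=J/(\theta+\alpha J)$, so that $\Lambda/\log J\to\infty$ and $\alpha\to0$. Let $\ell(t)=\int_0^t(\theta+\alpha s)^{-1}\mathrm{d}s$, so that $\ell(\kappa)=\log(m/D)$. With $\psi$ the digamma function, and since $z_i\geq1$,
\begin{align*}
-\E\log(1-B_i)&=\psi(z_i+1-\alpha)-\psi(z_i)=(1+O(\alpha))/z_i,\\
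\operatorname{Var}\log(1-B_i)&=\psi'(z_i)-\psi'(z_i+1-\alpha)\leq z_i^{-2}.
\end{align*}
For $i=O(J)$ we have $|\sum_{j\leq i}z_j^{-1}-\ell(i)|\leq1$, $\alpha\ell(i)=O(\log J)$ and $\sum_{j\leq i}z_j^{-2}=O(\Lambda)$. Hence
\[
\log R_i=-\ell(i)+O_P(\log J+\sqrt\Lambda).
\]
Choose $\varepsilon\to0$ so slowly that $\log J+\sqrt\Lambda=o(\varepsilon\Lambda)$. Put $k=\lfloor\kappa-\varepsilon J\rfloor$ and $k'=\lceil\kappa+\varepsilon J\rceil$. Both $\ell(\kappa)-\ell(k)$ and $\ell(k')-\ell(\kappa)$ are at least $c\varepsilon\Lambda$, for a constant $c>0$. With $L=\exp(c\varepsilon\Lambda/4)$, it follows that w.h.p.\ $mR_k\geq DL^2$ and $mR_{k'}\leq DL^{-2}$. Also $R_k\to0$ in probability.

By \eqref{couple} and Markov's inequality, w.h.p.\ $I\leq k$ and $\sum_{i>k'}F_i\leq D/(2J)$. This sum is an integer, so it is at most $\Delta/J$ whether or not $\Delta=0$. This proves S1).

The density of $B_i$ at $b$ is at most $z_ib^{-\alpha}$, so w.h.p.\ $B_i\geq J^{-6}$ for all $i\leq k$. Then $mP_i\geq DL^2J^{-6}$ for all $i\leq k$. By Chebyshev's inequality and \eqref{couple}, w.h.p.\ $\min_{i\leq k}F_i\geq DLJ^3$. For positive $n_1,\ldots,n_K$ with sum $m$ and for $i\leq K$, the PYP sampling formula gives
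\[
\Pr[F=(n_1,\ldots,n_K),\,I=i]=c_{m,K}\,(n_i-\alpha)\prod_{j=1}^K\frac{(1-\alpha)_{(n_j-1)}}{(n_j-1)!\,(n_j+\cdots+n_K)}.
\]
Here $(a)_{(n)}$ is the rising factorial, and $c_{m,K}$ does not depend on $i$ or on the $n_j$'s. Suppose that $n_1,\ldots,n_k\geq DLJ^3$. An allowed shift preserves $m$, $K$ and the factors with $j>k$. It changes the logarithm of each other factor by $O(kDL/(DLJ^3))$. The total change is $O(1/J)$, which proves S2).

\emph{Case ii).} Put $k'=k$, $\mu=m\min_ip_i$ and $L=\mu^{1/4}$. Then S1) is trivial, $F$ is multinomial, and $I$ is independent of $F$. By Chebyshev's inequality, w.h.p.\ $|F_i-mp_i|\leq J\sqrt{mp_i}$ for all $i$. An allowed shift consists of at most $kL$ transfers of one unit from a coordinate $j$ to a coordinate $i$. Each transfer multiplies the probability by $p_iF_j/(p_j(F_i+1))=1+O(J/\sqrt\mu)$, evaluated at the current frequencies. The total factor is $1+O(J^2\mu^{-1/4})=1+o(1)$.\qed

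\section{Proof of Proposition \ref{power}}\label{apppower}

Describe the stream by $s=(f,n,\mathcal{R})$. Here $f=F_I$, $n$ is the number of other tokens with frequency one, and $\mathcal{R}$ is the multiset of the remaining positive frequencies. Let $K$ be the number of distinct tokens, and put $s'=(f+1,n-1,\mathcal{R})$. For $f,n\geq1$, the sampling formula gives
\[
\frac{\Pr[s']}{\Pr[s]}=\frac{n}{\theta+(K-1)\alpha}\cdot\frac{f+1-\alpha}{f+1}.
\]
In probability, $f\to\infty$, $n/K\to\alpha$, and $K/m^\alpha$ converges to a positive random variable \citep[Section 3.3]{Pit}. So there is a constant $c>0$ such that, for large $J$, the states with $n\geq cJ$ and $\Pr[s']\geq\Pr[s]/2$ have total probability at least $1/2$.

Fix such a state, condition on $a_I$, and couple the contributions of $\mathcal{R}$ under $s$ and $s'$. Subtract these contributions and $fa_I$ from $C$. What remains has independent rows. Under $s$, each row holds $n$ uniformly placed units. Under $s'$, it holds $n-1$ such units and one unit in the queried bucket.

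In one row, the likelihood ratio of the second law to the first is $Y=JZ/n$, where $Z$ is the content of the queried bucket. Under $s$ we have $\E Y=1$ and $\E Y^2\leq1+1/c$. By the Paley--Zygmund inequality, the two laws have overlap $\E\min\{1,Y\}\geq c':=c/(8(1+c))$. So the error probabilities of any estimator under $s$ and $s'$ sum to at least $(c')^N$. The map $s\mapsto s'$ is injective, and summing over $s$ gives an error probability of at least $(c')^N/8$.\qed

\section{Proof of Theorem \ref{algo}}\label{appalgo}

Each round solves a feasible and bounded linear program of size polynomial in $J$ and $\log m$, which gives the running time. Fix $d_1\in(d,d_N)$, and label the tokens in decreasing order of frequency.

\emph{Step 1: the frequencies.} By the Ewens sampling formula, the expected number of ordered tuples of distinct tokens with frequencies $l_1,\ldots,l_t$, of sum $l\leq m$, is
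\begin{equation}\label{watt}
\frac{m!\,(\theta)_{(m-l)}}{(m-l)!\,(\theta)_{(m)}}\prod_{j=1}^t\frac{\theta}{l_j}\leq\prod_{j=1}^t\frac{\theta}{l_j};
\end{equation}
see \citet{Wat}. The inequality uses $\theta\geq1$. We claim that the following hold w.h.p.
\begin{itemize}
\item[E1)] At most $d_1J$ tokens have frequency above $D$.
\item[E2)] For every $y\in[D,m]$, at most $J^{0.21}$ tokens have frequency in $(yJ^{-20},y]$, and the frequencies not exceeding $yJ^{-20}$ sum to at most $yJ^{-17}$.
\item[E3)] Let a token have frequency $f>DJ^7$. Let each of $f_1,f_2,f_3$ be zero or a frequency above $D J^{-20}$ of another token, with repetitions allowed. Then $|f+f_1-f_2-f_3|>fJ^{-15}$.
\end{itemize}
By \eqref{watt}, the number of frequencies in $(a,b]$ has factorial moments bounded by those of a Poisson variable with mean $\theta(1+\log(b/a))$. It therefore satisfies the same upper Chernoff bound, which gives E1).

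For E2), round $y$ up to one of the $O(J/\theta)$ numbers $y'=DJ^j$. The Chernoff bound on $(y'J^{-21},y']$, where the mean is $O(J^{0.2}\log J)$, gives the first assertion. The frequencies not exceeding $y'J^{-20}$ have expected sum at most $\theta y'J^{-20}$. This sum exceeds $y'J^{-18}$ with probability at most $\theta J^{-2}$, and a union bound gives the second assertion.

For E3), given $f_1,f_2,f_3$, the sum of $\theta/f$ over the violating values of $f$ is $O(\theta J^{-7})$. Summing \eqref{watt} over each of the at most three other tokens contributes a factor $O(J)$. So the expected number of violations is $O(\theta J^{-4})$.

Condition on frequencies satisfying E1)--E3). For $0\leq k\leq d_1J$, put $y=\max\{F_{k+1},DJ^7\}$. The \emph{window} at stage $k$ consists of the tokens $i>k$ with $F_i>yJ^{-20}$. Let $U$ be the set of their buckets and $e^\circ$ their sketch. Put $A=[a_1,\ldots,a_k]$ and $e=\sum_{i>k}F_ia_i$. By E2),
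\begin{equation}\label{tail}
\|e-e^\circ\|_\infty\leq yJ^{-17},\qquad E:=\|e_{U^c}\|_1\leq NyJ^{-17}.
\end{equation}

\emph{Step 2: the neighbourhood of the window.} W.h.p., the first $\lfloor d_1J\rfloor$ signatures satisfy Proposition~\ref{stab}, and no bucket lies in more than $\log J$ of them. Put $r=\lceil16MN\rceil$.

Reveal the buckets of the window one at a time, and give them depth zero. Then process the discovered buckets of depth at most $r$ in breadth-first order. To process a bucket of depth $j-1$, find the columns of $A$ that contain it and have not been found before. Give them depth $j$, call the bucket their parent, and reveal their other buckets. Those that are new are the children of the column, and have depth $j$. A \emph{coincidence} occurs whenever a revealed bucket, including one of the window, had already been discovered.

Under the degree bound, at most $s=J^{0.22}$ buckets are revealed. Given the past, each is uniform on the unprocessed buckets of its row. So the probability of two coincidences among the first $s$ revelations is at most $s^4/(J-s)^2=o(1/J)$. Hence, w.h.p., every stage $k\leq d_1J$ has at most one coincidence. We assume this from now on.

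\emph{Step 3: the linear program.} Suppose that the algorithm holds the correct matrix $A$ at stage $k$, and let $x=b-(F_1,\ldots,F_k)$. The true frequencies are feasible, so $Ax\leq e$ and $\sum_ix_i\geq0$. We prove that
\begin{equation}\label{lp}
\|x\|_1\leq20MN\,E.
\end{equation}
Choose $j\in[r]$ such that the sum $h$ of $|x_i|$ over the columns of depth $j+1$ is at most $\|x\|_1/r$. Let $X^+$ and $X^-$ be the sums of the positive and of the negative parts $x_i^+$ and $x_i^-$ over the columns of depth at most $j$. For each child $v$ of such a column $i$, we have $v\notin U$ and
\[
x_i^+\leq e_v+\sum_{i'\neq i:\ v\in a_{i'}}x_{i'}^-.
\]
Sum these inequalities. Every column has $N-1$ children and appears on the right only through its parent. The one possible exception is the column with the coincidence, which has $N-2$ children and may appear twice. If its coefficient is negative we get $(N-1)X^+\leq E+2(X^-+h)$, and otherwise $(N-2)X^+\leq E+X^-+h$. As $N\geq4$, in both cases
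\[
\tfrac32X^+\leq E+X^-+h.
\]

Next, separate the buckets of depth at most $j$ from the others, and use $Ax\leq e$ on the latter. This gives
\[
0\leq\sum_v(Ax)_v\leq N(X^+-X^-)+Nh+E.
\]
The last two displays imply $X^+\leq4(E+h)$. The entries of $Ax$ have a nonnegative sum, and the columns meeting $U$ have depth one. Hence Proposition~\ref{stab} gives
\[
\|x\|_1\leq2M\|(Ax)^+\|_1\leq2M(E+NX^+)\leq2M(1+4N)E+\frac{8MN}{r}\|x\|_1,
\]
and \eqref{lp} follows. Since $R=e-Ax$, \eqref{tail} and \eqref{lp} show that, for large $J$,
\begin{equation}\label{resid}
\|x\|_1\leq yJ^{-16},\qquad\|R-e^\circ\|_\infty\leq yJ^{-16}.
\end{equation}

\emph{Step 4: the next signature.} Put $f=F_{k+1}$. The window has at most one collision, so some row has none, and $\hat f\leq f+yJ^{-16}$. If $f\leq DJ^7$, the algorithm therefore stops. Otherwise $y=f$, token $k+1$ lies in the window, and $|\hat f-f|\leq fJ^{-16}$.

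In the latter case, let $v$ be a bucket of $a_{k+1}$. Then $e^\circ_v-f$ is zero or the frequency of another window token. It equals $e^\circ_u$ for an empty bucket $u$, or for a bucket $u$ of that token in another row. By \eqref{resid}, the criterion minimized by the algorithm is at most $3fJ^{-16}$ at $v$.

Now let $v\notin a_{k+1}$. We claim that $|e^\circ_v-f-e^\circ_u|>fJ^{-15}$ for every $u$. By E3), all other window frequencies are below $f(1-J^{-15})$. This proves the claim if $v$ holds at most one window token, or if $u\in a_{k+1}$. The claim is trivial if $u=v$. In the remaining case $v$ holds two window tokens, $u$ holds at most one, and E3) applies directly. So the criterion exceeds $fJ^{-15}-3fJ^{-16}$ at $v$, and for large $J$ the algorithm selects $a_{k+1}$.

By induction, the algorithm appends $a_1,a_2,\ldots$ in order, and by E1) it stops at a stage $k\leq d_1J$. These signatures are distinct, because $A$ is injective. At the last stage $y\leq2DJ^8$, so every token with a larger frequency has been found. Rounding at most doubles the error of each coefficient. By \eqref{resid}, the total error is then an integer not exceeding $4DJ^{-8}<D$, so it is at most $\Delta$.\qed

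\begin{thebibliography}{99}

\bibitem[Ayre et al.(2020)]{Ayre}
\textsc{Ayre, P., Coja-Oghlan, A., Gao, P. and M\"uller, N.} (2020). The satisfiability threshold for random linear equations. \textit{Combinatorica} \textbf{40}, 179--235. Numbering as in arXiv:1710.07497.

\bibitem[Beraha et al.(2024)]{Ber24}
\textsc{Beraha, M., Favaro, S. and Sesia, M.} (2024). Random measure priors in Bayesian recovery from sketches. \textit{Journal of Machine Learning Research} \textbf{25}(249), 1--53.

\bibitem[Beraha et al.(2025)]{Ber25}
\textsc{Beraha, M., Favaro, S. and Sesia, M.} (2025). A smoothed-Bayesian approach to frequency recovery from sketched data. \textit{Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2490302.

\bibitem[Berinde et al.(2008)]{BGIKS}
\textsc{Berinde, R., Gilbert, A.C., Indyk, P., Karloff, H. and Strauss, M.J.} (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \textit{Allerton Conference on Communication, Control, and Computing}.

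\bibitem[Bloom(1970)]{Bloom}
\textsc{Bloom, B.H.} (1970). Space/time trade-offs in hash coding with allowable errors. \textit{Communications of the ACM} \textbf{13}, 422--426.

\bibitem[Cai et al.(2018)]{Cai}
\textsc{Cai, D., Mitzenmacher, M. and Adams, R.P.} (2018). A Bayesian nonparametric view on count-min sketch. In \textit{Advances in Neural Information Processing Systems}.

\bibitem[Coja-Oghlan et al.(2019)]{Coja}
\textsc{Coja-Oghlan, A., Erg\"ur, A.A., Gao, P., Hetterich, S. and Rolvien, M.} (2019). The rank of sparse random matrices. \textit{arXiv:1906.05757}.

\bibitem[Cooper et al.(2019)]{CFP}
\textsc{Cooper, C., Frieze, A. and Pegden, W.} (2019). On the rank of a random binary matrix. In \textit{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Cormode and Muthukrishnan(2005)]{CM}
\textsc{Cormode, G. and Muthukrishnan, S.} (2005). An improved data stream summary: the count-min sketch and its applications. \textit{Journal of Algorithms} \textbf{55}, 58--75.

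\bibitem[Dietzfelbinger et al.(2010)]{Die}
\textsc{Dietzfelbinger, M., Goerdt, A., Mitzenmacher, M., Montanari, A., Pagh, R. and Rink, M.} (2010). Tight thresholds for cuckoo hashing via XORSAT. In \textit{International Colloquium on Automata, Languages and Programming}.

\bibitem[Dolera et al.(2021)]{Dol21}
\textsc{Dolera, E., Favaro, S. and Peluchetti, S.} (2021). A Bayesian nonparametric approach to count-min sketch under power-law data streams. In \textit{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Dolera et al.(2023)]{Dol23}
\textsc{Dolera, E., Favaro, S. and Peluchetti, S.} (2023). Learning-augmented count-min sketches via Bayesian nonparametrics. \textit{Journal of Machine Learning Research} \textbf{24}, 1--60.

\bibitem[Dubois and Mandler(2002)]{DM}
\textsc{Dubois, O. and Mandler, J.} (2002). The 3-XORSAT threshold. In \textit{IEEE Symposium on Foundations of Computer Science}.

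\bibitem[Goodrich and Mitzenmacher(2011)]{GM}
\textsc{Goodrich, M.T. and Mitzenmacher, M.} (2011). Invertible Bloom lookup tables. In \textit{Allerton Conference on Communication, Control, and Computing}.

\bibitem[Houen et al.(2022)]{HPW}
\textsc{Houen, J.B.T., Pagh, R. and Walzer, S.} (2022). Simple set sketching. \textit{arXiv:2211.03683}.

\bibitem[Klausen et al.(2026)]{KPW}
\textsc{Klausen, J., Pagh, R. and Walzer, S.} (2026). Stuffed IBLTs: optimal linear multiset sketches. \textit{arXiv:2609.17487}.

\bibitem[Lee et al.(2005)]{Lee}
\textsc{Lee, G.M., Liu, H., Yoon, Y. and Zhang, Y.} (2005). Improving sketch reconstruction accuracy using linear least squares method. In \textit{ACM Internet Measurement Conference}.

\bibitem[Lu et al.(2008)]{Lu}
\textsc{Lu, Y., Montanari, A., Prabhakar, B., Dharmapurikar, S. and Kabbani, A.} (2008). Counter braids: a novel counter architecture for per-flow measurement. In \textit{ACM SIGMETRICS}.

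\bibitem[Molloy(2005)]{Mol}
\textsc{Molloy, M.} (2005). Cores in random hypergraphs and Boolean formulas. \textit{Random Structures and Algorithms} \textbf{27}, 124--135.

\bibitem[Montanari(2008)]{Mon}
\textsc{Montanari, A.} (2008). Estimating random variables from random sparse observations. \textit{European Transactions on Telecommunications} \textbf{19}, 385--403.

\bibitem[Murray and Tanner(2020)]{MT}
\textsc{Murray, M. and Tanner, J.} (2020). Encoder blind combinatorial compressed sensing. \textit{arXiv:2004.05094}.

\bibitem[Pitman(2006)]{Pit}
\textsc{Pitman, J.} (2006). \textit{Combinatorial stochastic processes}. Lecture Notes in Mathematics, Springer.

\bibitem[Pittel and Sorkin(2016)]{PS}
\textsc{Pittel, B. and Sorkin, G.B.} (2016). The satisfiability threshold for $k$-XORSAT. \textit{Combinatorics, Probability and Computing} \textbf{25}, 236--268.

\bibitem[Rudelson and Vershynin(2008)]{RV}
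\textsc{Rudelson, M. and Vershynin, R.} (2008). The Littlewood--Offord problem and invertibility of random matrices. \textit{Advances in Mathematics} \textbf{218}, 600--633.

\bibitem[Ting(2018)]{Ting}
\textsc{Ting, D.} (2018). Count-min: optimal estimation and tight error bounds using empirical error distributions. In \textit{International Conference on Knowledge Discovery and Data Mining}.

\bibitem[Watterson(1974)]{Wat}
\textsc{Watterson, G.A.} (1974). The sampling theory of selectively neutral alleles. \textit{Advances in Applied Probability} \textbf{6}, 463--488.

\end{thebibliography}
\end{document}
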